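# A Log-Quadratic Proximal Distance for Every Convex Set, with a Closed Form on Semidefinite and Hyperbolicity Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The log-quadratic distance keeps proximal iterates inside the positive orthant and still satisfies a Euclidean Fejér inequality. We extend it, by one integral formula, to every open convex subset of a Euclidean space. On pointed hyperbolicity cones, which include the positive definite matrices, the extension is a quadratic term plus the second-order Taylor remainder of $\operatorname{tr}(x^2\log x)$. There it is real analytic, self-concordant after scaling, and satisfies the Fejér inequality with exactly the constants of the orthant. For matrices, it is the only orthogonally invariant $C^2$ extension that has the algebraic form of the scalar distance and admits an induced proximal distance. With a large enough quadratic weight, the regularized interior proximal alternating direction method therefore converges on every convex set, provided that a saddle point exists and the objective is finite at an interior point. The convergence is linear under metric subregularity.

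**Keywords** Alternating direction methods · Interior proximal methods · Log-quadratic distance · Semidefinite programming · Hyperbolic polynomials

**Mathematics Subject Classification** 90C25 · 90C22 · 49M27 · 90C51

## 1 Introduction

This paper concerns interior proximal methods for the separable problem

$$(P)\qquad \min_{x,z}\{f(x)+g(z)\mid Ax+Bz=b,\ x\in\overline C\}.$$

Here $f$ and $g$ are closed proper convex functions, $A$ and $B$ are linear maps, and $C$ is a nonempty open convex subset of a Euclidean space $E$. For $\lambda>0$, the regularized interior proximal alternating direction method (RIPADM) of Alvarez, López and Ruiz computes

$$x^{k+1}=\operatorname{argmin}_x\ f(x)+\langle y^k,Ax\rangle+\tfrac\lambda2\|Ax+Bz^k-b\|^2+\tfrac1{2\lambda}d(x,x^k),\tag{1}$$
$$z^{k+1}=\operatorname{argmin}_z\ g(z)+\langle y^k,Bz\rangle+\tfrac\lambda2\|Ax^{k+1}+Bz-b\|^2+\tfrac1{2\lambda}\|z-z^k\|^2,\tag{2}$$
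$$y^{k+1}=y^k+\lambda(Ax^{k+1}+Bz^{k+1}-b),\tag{3}$$

where the distance $d$ keeps $x^{k+1}$ in $C$. Their convergence theorem allows any $C$, but it needs a distance that behaves well up to the boundary. The model is the log-quadratic distance of Auslender, Teboulle and Ben-Tiba (1999a,b) on $\mathbb R^n_{++}$:

$$d(x,v)=\frac\nu2\|x-v\|^2+\mu\sum_i\Big(v_i^2\log\frac{v_i}{x_i}+x_iv_i-v_i^2\Big).\tag{4}$$

It is a barrier in $x$. Nevertheless, for all $c\in\overline C$ it satisfies the Euclidean inequality

$$\langle c-x,\nabla_1d(x,v)\rangle\le\frac{\nu+\mu}2\big(\|c-v\|^2-\|c-x\|^2\big)-\frac{\nu-\mu}2\|x-v\|^2.\tag{5}$$

This inequality underlies the decomposition methods of Auslender and Teboulle (2001) and Yuan and Li (2011). Silva and Eckstein (2006) extended it to double regularizations on boxes.

These constructions treat finitely many linear inequalities one at a time. For semidefinite and second-order cones, the usual distances are of Bregman or entropy type (Doljansky and Teboulle 1998; Auslender and Teboulle 2006; López and Papa Quiroz 2017), and they do not give (5). Curved boundaries are a real obstacle for them. Pauwels (2023) proved that a continuous Legendre kernel on a compact convex set has the boundary continuity used in the standard convergence proof only if the set is a polytope. Barrier terms have also been built into particular splitting algorithms for conic programs (Valkonen 2017; Lin et al. 2021; Deng et al. 2022; Ding and Yang 2026). To our knowledge, however, no extension of (4) satisfying (5) has been available even for positive definite matrices. We show below that the two obvious matrix versions of (4) fail.

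Our main result is that such an extension exists on every convex set. Let $\delta$ be the distance to $\overline C$, or a substitute described in section 2. For $x,v\in C$, integrate $\delta^2$ along the line through $x$ and $v$:

$$\psi(x,v)=\int_{-\infty}^{\infty}\delta\big(x+s(x-v)\big)^2\,\frac{ds}{|s|^3(1+s)}.\tag{6}$$

Then set

$$\Phi(x,v)=\tfrac12\|x-v\|^2+\psi(x,v),\qquad d(x,v)=\tfrac\nu2\|x-v\|^2+\mu\,\Phi(x,v).\tag{7}$$

On the orthant this is exactly (4). On every $C$ it is a convex barrier that satisfies (5), with $\nu-\mu$ replaced at worst by $\nu-3\mu$ (Theorem 1). On hyperbolicity cones there is no loss and the integral can be evaluated (Theorem 2). For positive definite matrices the result is

$$\Phi(X,V)=\operatorname{tr}(V^2\log V+XV-V^2)-\sum_{i,j}V_{ij}^2\int_0^1\log\big(\theta x_i+(1-\theta)x_j\big)\,d\theta,\tag{8}$$

where the $x_i$ are the eigenvalues of $X$ and $V$ is written in an orthonormal eigenbasis of $X$. Within a natural class this formula is forced (Theorem 3).

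The idea of defining a matrix divergence by integrating over the pencil $X-\gamma V$ comes from Frenkel's (2023) formula for the quantum relative entropy and from Hirche and Tomamichel (2024). Their divergences are homogeneous of degree one, whereas (5) calls for degree two.

**Outline of the paper.** Section 2 collects definitions and facts on hyperbolic polynomials. Section 3 establishes the properties of the distance. Section 4 proves convergence of RIPADM and of the interior proximal point method. It also gives an explicit semidefinite step and a comparison with Bregman methods. Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 Proximal pairs

We use the terminology of Auslender and Teboulle (2006) and of Alvarez, López and Ruiz.

**Definition 1** A function $d\ge0$ is a *proximal distance* for $C$ if, for each $v\in C$, the function $d(\cdot,v)$ is closed, proper, convex, level bounded and $C^1$ on $C$, vanishes at $v$, and satisfies $\operatorname{dom}d(\cdot,v)\subset\overline C$ and $\operatorname{dom}\partial_1d(\cdot,v)=C$.

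**Definition 2** A proximal distance $d$ and a function $H:\overline C\times C\to\mathbb R_+$ form a *compatible pair* if $H(v,v)=0$, each $H(c,\cdot)$ is level bounded, and for some $\kappa>0$,

$$\langle c-x,\nabla_1d(x,v)\rangle\le H(c,v)-H(c,x)-\kappa H(x,v)\qquad(x,v\in C,\ c\in\overline C).\tag{9}$$

We then call $H$ an *induced distance* of $d$.

### 2.2 Exterior gauges

**Definition 3** A function $\delta:E\to\mathbb R_+$ is an *exterior gauge* of $C$ if

- (g1) $\delta$ is convex and vanishes exactly on $\overline C$;
- (g2) $\|\cdot\|^2-\delta^2$ is convex;
- (g3) $\operatorname{dist}(\cdot,\overline C)\le\beta\delta$ for some $\beta>0$.

The distance to $\overline C$ is always an exterior gauge, because $\|w\|^2-\operatorname{dist}(w,\overline C)^2=\sup_{c\in\overline C}(2\langle w,c\rangle-\|c\|^2)$. Throughout, we write $q=\delta^2$.

**Lemma 1** *The function $q$ is continuously differentiable. For all $w\in E$ and $c\in\overline C$,*

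$$q(w)\le\|w-c\|^2,\qquad\|\nabla q(w)\|\le2\|w-c\|,\qquad\langle\nabla q(w),c-w\rangle\le-2q(w).$$

*Proof* Both $q$ and $\|\cdot\|^2-q$ are convex, so $q$ has a $2$-Lipschitz gradient. Since $q(c)=0$ and $\nabla q(c)=0$, the first two bounds follow. The third is trivial if $q(w)=0$. Otherwise $\delta$ is differentiable at $w$, and we multiply $0=\delta(c)\ge\delta(w)+\langle\nabla\delta(w),c-w\rangle$ by $2\delta(w)$. □

The recession function $\delta_\infty(u)=\lim_{s\to\infty}\delta(x+su)/s$ does not depend on $x$, and $\delta_\infty(u)\le\|u\|$ by Lemma 1. Hence

$$\vartheta:=\max_{\|u\|=1}\big(\delta_\infty(u)^2+\delta_\infty(-u)^2\big)\le2.\tag{10}$$

### 2.3 Hyperbolicity cones

Let $p$ be a homogeneous polynomial of degree $r$ on $E$ with $p(e)=1$. It is *hyperbolic* in direction $e$ if, for every $x$, the roots $\sigma_1(x),\dots,\sigma_r(x)$ of $t\mapsto p(te-x)$ are real. Its hyperbolicity cone is

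$$K=\{x\mid\sigma_i(x)>0\text{ for all }i\}.$$

Gårding (1959) proved that $K$ is convex and that $p$ is hyperbolic, with the same cone, in every direction $y\in K$. Examples are the orthant, the second-order cone, the cone $\mathbb S^r_{++}$ of positive definite matrices, and products of these.

We assume that $K$ is pointed, meaning that all $\sigma_i(x)$ vanish only for $x=0$. The sum $\sum\sigma_i(x)$ is linear in $x$, and $\sum\sigma_i(x)^2$ is a positive definite quadratic form. We take the latter as $\|x\|^2$. For matrices it is the squared Frobenius norm.

We use the following theorem of Helton and Vinnikov (2007), in the form given by Lewis, Parrilo and Ramana (2005).

**(HV)** *For $y\in K$ and $a,a'\in E$ there are real symmetric $r\times r$ matrices $N,N'$ such that*
$$p(t_0y+t_1a+t_2a')=p(y)\det(t_0I+t_1N+t_2N')\quad\text{for all }t_0,t_1,t_2.$$

**Lemma 2** *The function $\delta(x)=\big(\sum_i\min\{\sigma_i(x),0\}^2\big)^{1/2}$ is an exterior gauge of $K$ with $\vartheta=1$.*

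*Proof* For matrices, $\delta$ is the distance to the semidefinite cone. By (HV) with $y=e$, it is therefore convex on every line of $E$, which gives (g1). The identity $\delta(x)^2+\delta(-x)^2=\|x\|^2$ gives (g2). Since $\delta_\infty=\delta$, the same identity gives $\vartheta=1$. Finally, $x+\delta(x)e\in\overline K$, so (g3) holds with $\beta=\|e\|$. □

On a hyperbolicity cone we always use this gauge.

## 3 The log-quadratic distance of a convex set

Fix $\mu,\nu>0$. Define $d$ by (6)–(7) on $C\times C$, and put $d=+\infty$ elsewhere. We first state the three main results.

**Theorem 1** *Let $C\subset E$ be nonempty, open and convex, with an exterior gauge $\delta$.*

*(i) For $v\in C$, the function $\Phi(\cdot,v)$ is nonnegative, convex and $C^1$ on $C$, and tends to $+\infty$ at the boundary. The function $d$ is a proximal distance for $C$.*

*(ii) For $x,v\in C$ and $c\in\overline C$,*
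$$\langle c-x,\nabla_1d(x,v)\rangle\le\frac{\nu+\mu}2\big(\|c-v\|^2-\|c-x\|^2\big)-\frac{\nu-(2\vartheta-1)\mu}2\|x-v\|^2.$$
*Thus $d$ and $H(c,v)=\frac{\nu+\mu}2\|c-v\|^2$ form a compatible pair if $\nu>(2\vartheta-1)\mu$, and in particular if $\nu>3\mu$.*

*(iii) If $C=\mathbb R^n_{++}$ and $\delta$ is the Euclidean distance, then $d$ is (4).*

For a smooth function $\varphi$, denote its second-order Taylor remainder by

$$R_x^v[\varphi]=\varphi(v)-\varphi(x)-D\varphi(x)[v-x]-\tfrac12D^2\varphi(x)[v-x,v-x].$$

**Theorem 2** *Let $C=K$ be a pointed hyperbolicity cone, and let $h(x)=\sum_i\sigma_i(x)^2\log\sigma_i(x)$.*

*(i) Inequality (5) holds.*

*(ii) We have $\psi(x,v)=R_x^v[h]$, and*
$$\Phi(x,v)=h(v)-\tfrac12D^2h(x)[v,v]+\langle x,v\rangle+\tfrac12\|v\|^2.\tag{11}$$
*In particular, $d$ is real analytic on $K\times K$. For $K=\mathbb S^r_{++}$, formula (11) is (8).*

*(iii) The function $\Phi(\cdot,v)$ is self-concordant after scaling. With $m=\min_i\sigma_i(v)$, for all $x\in K$ and $\xi\in E$,*
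$$|D_1^3\Phi(x,v)[\xi,\xi,\xi]|\le\frac4m\big(D_1^2\Phi(x,v)[\xi,\xi]\big)^{3/2}.$$

**Theorem 3** *Let $\tilde d$ be a proximal distance for $C=\mathbb S^r_{++}$ that is $C^2$ on $C\times C$, is invariant under simultaneous orthogonal conjugation, and equals (4) on pairs of diagonal matrices. Suppose that $\tilde d$ has an induced distance.*

*(i) Then $\nabla^2_{11}\tilde d(V,V)=(\nu+\mu)\mathrm{Id}$ for all $V\in C$.*

*(ii) Suppose also that, as in (4), $\tilde d(X,V)-\mu\operatorname{tr}(V^2\log V)$ is a polynomial of degree at most two in $V$ for each $X$. Then $\tilde d=d$.*

The proofs rest on two lemmas. The first shows that $\nabla_1\psi$ is an approximate normal vector to $\overline C$, with an error quadratic in $x-v$.

**Lemma 3** *For $v\in C$, the function $\psi(\cdot,v)$ is finite and $C^1$ on $C$. With $u=x-v$,*

$$\nabla_1\psi(x,v)=\int_{-\infty}^\infty\nabla q(x+su)\,\frac{ds}{|s|^3},\tag{12}$$
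$$\langle c-x,\nabla_1\psi(x,v)\rangle\le\vartheta\|u\|^2\qquad\text{for all }c\in\overline C.\tag{13}$$

*Proof* Since $C$ is open and convex, $x+su\in C$ for all $s$ in a neighborhood of $[-1,0]$, locally uniformly in $x$. The integrands of (6) and (12) vanish for these $s$. By Lemma 1 they are $O(s^{-2})$ at infinity, again locally uniformly. We may therefore differentiate under the integral. The gradient of $x\mapsto q((1+s)x-sv)$ is $(1+s)\nabla q(x+su)$, which gives (12).

Put $Q(s)=q(x+su)$. By Lemma 1,

$$\langle\nabla q(x+su),c-x\rangle=\langle\nabla q(x+su),c-x-su\rangle+sQ'(s)\le sQ'(s)-2Q(s).$$

Now $(sQ'-2Q)/|s|^3=\operatorname{sign}(s)\,(Q/s^2)'$, and $Q$ vanishes near $0$. Integrating, we obtain

$$\langle c-x,\nabla_1\psi(x,v)\rangle\le\lim_{s\to+\infty}\frac{Q(s)}{s^2}+\lim_{s\to-\infty}\frac{Q(s)}{s^2}=\delta_\infty(u)^2+\delta_\infty(-u)^2\le\vartheta\|u\|^2.\qquad\square$$

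*Proof of Theorem 1* (i) Write $\psi=\psi_+-\psi_-$, where

$$\psi_+=\int_0^\infty\frac{q(x+su)}{s^3(1+s)}\,ds,\qquad\psi_-=\int_1^\infty\frac{q(x-su)}{s^3(s-1)}\,ds.$$

The function $\psi_+$ is convex in $x$. Since $x-su=v-(s-1)u$, condition (g2) shows that $(s-1)^2\|u\|^2-q(x-su)$ is convex in $x$. It is nonnegative by Lemma 1. Because $\int_1^\infty(s-1)s^{-3}ds=\frac12$, the function $\frac12\|u\|^2-\psi_-$ is convex and nonnegative. Hence $\Phi(\cdot,v)$ is convex and $\Phi\ge\psi_+\ge0$. Clearly $\Phi(v,v)=0$.

Let $x\to\bar x\in\partial C$, and let $\xi$ be a unit outer normal to $\overline C$ at $\bar x$. Then $\eta=\langle\xi,\bar x-v\rangle>0$. By (g3), $\delta(\bar x+s(\bar x-v))\ge s\eta/\beta$ for $s>0$. Fatou's lemma gives

$$\liminf_{x\to\bar x}\psi_+(x,v)\ge\frac{\eta^2}{\beta^2}\int_0^\infty\frac{ds}{s(1+s)}=+\infty.$$

Thus $d(\cdot,v)$ is closed and strongly convex, has domain $C$, and is $C^1$ there. This verifies Definition 1.

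(ii) We have
$$\nabla_1d(x,v)=(\nu+\mu)u+\mu\nabla_1\psi(x,v).\tag{14}$$
Combine this with (13) and the identity $2\langle c-x,u\rangle=\|c-v\|^2-\|c-x\|^2-\|u\|^2$.

(iii) Here $q$ is separable, so we may take $n=1$. For $u\ne0$, formula (12) gives

$$\partial_x\psi=-2\int_{x/|u|}^\infty(s|u|-x)\,\frac{ds}{s^3}=-\frac{u^2}x.$$

Hence $\partial_x\Phi=u-u^2/x=v-v^2/x$. Together with $\Phi(v,v)=0$, this gives (4). □

The second lemma expresses $\psi$ through the barrier $F=-\log p$.

**Lemma 4** *On a pointed hyperbolicity cone,*
$$\psi(x,v)=-2\int_0^\infty t\,R_x^v[F(\cdot+te)]\,dt.\tag{15}$$

*Proof* Both sides depend only on the restriction of $p$ to the span of $e,x,v$. By (HV) we may assume that $p=\det$, that $e=I$, and that $x$ and $v$ are positive definite matrices. For every symmetric matrix $w$,

$$q(w)=2\int_0^\infty t\,\#\{i\mid\sigma_i(w+tI)<0\}\,dt.$$

Let $\alpha_j(t)$ be the eigenvalues of $(x+tI)^{-1/2}u(x+tI)^{-1/2}$. They are smaller than $1$, because $x+tI-u=v+tI$ is positive definite. By Sylvester's law of inertia, the number of negative eigenvalues of $x+su+tI$ equals the number of indices $j$ with $1+s\alpha_j(t)<0$.

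For $\alpha<1$, the substitution $\tau=-1/s$ gives

$$\int_{\{s\,:\,1+s\alpha<0\}}\frac{ds}{|s|^3(1+s)}=-\int_0^\alpha\frac{\tau^2}{1-\tau}\,d\tau=\log(1-\alpha)+\alpha+\frac{\alpha^2}2.$$

The integral (6) converges absolutely, so Fubini's theorem yields

$$\psi(x,v)=2\int_0^\infty t\sum_j\Big(\log(1-\alpha_j(t))+\alpha_j(t)+\frac{\alpha_j(t)^2}2\Big)\,dt.$$

The sum over $j$ is exactly $R_x^v[\log\det(\cdot+tI)]$. □

*Proof of Theorem 2* Part (i) follows from Theorem 1 and Lemma 2.

(ii) The function $h$ is real analytic on $K$. Indeed, locally it is the contour integral $\frac1{2\pi i}\oint\zeta^2\log\zeta\,\frac{\partial_\zeta p(\zeta e-x)}{p(\zeta e-x)}\,d\zeta$.

The roots of $e+s(e-w)$ are $1+s(1-\sigma_i(w))$. The scalar computation in Theorem 1(iii) therefore shows that $\psi(e,w)-h(w)$ is a polynomial of degree at most two in $w$. By (15),

$$h(w)=-2\int_0^\infty t\,\big(F(w+te)-P_t(w)\big)\,dt+P(w),$$

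where $\deg P\le2$ and $P_t$ is the quadratic Taylor polynomial of $F(\cdot+te)$ at $e$.

We have $F(w+te)=F\big(e+\frac{w-e}{1+t}\big)-r\log(1+t)$. So the bracket and each of its derivatives in $w$ are $O(t^{-3})$, locally uniformly on $K$, and we may differentiate under the integral. The operator $R_x^v$ annihilates polynomials of degree at most two, so (15) gives $R_x^v[h]=\psi(x,v)$. We also obtain

$$D^jh(x)=-2\int_0^\infty t\,D^jF(x+te)\,dt\qquad(j\ge3).\tag{16}$$

Differentiating $h(\tau x)=\tau^2h(x)+\tau^2\log\tau\,\|x\|^2$ gives

$$Dh(x)[x]=2h(x)+\|x\|^2,\qquad D^2h(x)[x,\xi]=Dh(x)[\xi]+2\langle x,\xi\rangle.$$

Substituting these identities into the definition of $R_x^v[h]$, we find

$$R_x^v[h]=h(v)-\tfrac12D^2h(x)[v,v]+2\langle x,v\rangle-\tfrac12\|x\|^2,$$

and (11) follows.

For matrices, the Daleckii–Krein formula (Bhatia 1997, Chapter V) says that $D^2h(X)[V,V]$ is the sum of the $V_{ij}^2$ multiplied by the divided differences of $2t\log t+t$ at $(x_i,x_j)$. These divided differences equal $3+2\int_0^1\log(\theta x_i+(1-\theta)x_j)\,d\theta$, which gives (8).

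(iii) Apply (HV) to $y\in K$, $a$ and $\xi$, and diagonalize $N'=\operatorname{diag}(\beta_i)$. Then

$$D^2F(y+\tau\xi)[a,a]=\sum_{i,j}\frac{N_{ij}^2}{(1+\tau\beta_i)(1+\tau\beta_j)}.$$

Differentiating at $\tau=0$ gives

$$\begin{aligned}
D^3F(y)[a,a,\xi]&=-\textstyle\sum N_{ij}^2(\beta_i+\beta_j),\\
D^4F(y)[a,a,\xi,\xi]&=2\textstyle\sum N_{ij}^2(\beta_i^2+\beta_i\beta_j+\beta_j^2),\\
D^5F(y)[a,a,\xi,\xi,\xi]&=-6\textstyle\sum N_{ij}^2(\beta_i+\beta_j)(\beta_i^2+\beta_j^2).
\end{aligned}$$

The first expression is nonpositive when $\xi\in\overline K$, as was known to Güler (1997). The second is always nonnegative. For $|\rho|\le1$ we have $0\le(1+\rho)(1+\rho^2)\le\frac43(1+\rho+\rho^2)$. Hence the third is at most $4\max_i|\beta_i|$ times the second in absolute value.

Moreover, $\max_i|\beta_i|=\inf\{\tau>0\mid\tau y\pm\xi\in\overline K\}$. For $y=x+te$ this is at most its value for $y=x$, which is at most $\|\xi\|_x:=D^2F(x)[\xi,\xi]^{1/2}$. By (11) and (16),

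$$D_1^2\Phi[\xi,\xi]=\int_0^\infty t\,D^4F(x+te)[v,v,\xi,\xi]\,dt,\qquad|D_1^3\Phi[\xi,\xi,\xi]|\le4\|\xi\|_x\,D_1^2\Phi[\xi,\xi].$$

Finally, write $v=me+v'$ with $v'\in\overline K$ and expand the integral. The term in $(v',v')$ is nonnegative. Integrating by parts in $t$, the term in $(e,e)$ equals $m^2\|\xi\|_x^2$, and the mixed term equals

$$-2m\int_0^\infty D^3F(x+te)[\xi,\xi,v']\,dt\ge0.$$

Thus $D_1^2\Phi[\xi,\xi]\ge m^2\|\xi\|_x^2$, which completes the proof. □

*Proof of Theorem 3* (i) Put $\gamma=\nu+\mu$ and $L(V)=\nabla_{11}^2\tilde d(V,V)$. Since $V$ minimizes $\tilde d(\cdot,V)$,

$$\nabla_1\tilde d(X,V)=L(V)(X-V)+o(\|X-V\|),$$

uniformly on compact subsets of $C$.

Take a closed piecewise $C^1$ curve in $C$ and sum (9) over consecutive points of a partition. The terms $H(c,\cdot)$ cancel, and the remaining terms $-\kappa H$ are nonpositive. Refining the partition gives $\oint\langle c-V,L(V)\,dV\rangle\le0$. Reversing the curve shows that equality holds. Subtracting these identities for different $c\in C$ gives $\oint L(V)\,dV=0$. Hence there is a $C^1$ map $\Gamma$ on $C$ with $D\Gamma=L$ and $\Gamma(I)=\gamma I$.

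For orthogonal $O$, the map $V\mapsto O^T\Gamma(OVO^T)O$ has the same derivative as $\Gamma$ and the same value at $I$. So $\Gamma$ commutes with orthogonal conjugation.

If $V$ and $U$ are diagonal, then $L(V)U$ is fixed under conjugation by diagonal sign matrices, and is therefore diagonal. By (4), it equals $\gamma U$. Thus $\Gamma(V)=\gamma V$ for diagonal $V$, hence for all $V$, and $L=\gamma\,\mathrm{Id}$.

(ii) Fix a diagonal $X$. By (8) and the hypothesis, $\Delta(V)=\tilde d(X,V)-d(X,V)$ is a polynomial of degree at most two. It vanishes on diagonal matrices and is invariant under conjugation by diagonal sign matrices. Hence

$$\Delta(V)=\sum_{i<j}m_{ij}V_{ij}^2$$

for some constants $m_{ij}$. As $V\to X$, both $\tilde d$ and $d$ equal $\frac\gamma2\|X-V\|^2+o(\|X-V\|^2)$. For $\tilde d$ this is part (i), and for $d$ it holds because $\psi$ is a second-order Taylor remainder. So all $m_{ij}$ vanish, and orthogonal invariance gives $\tilde d=d$. □

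*Remark 1* For $r\ge2$, Theorem 3 excludes the two obvious candidates for $\Phi$.

- The function $\operatorname{tr}\big(V^2(\log V-\log X)+XV-V^2\big)$ has the polynomial form required in (ii), but differs from (8).
- The function $\operatorname{tr}\big(V^2\varphi(V^{-1/2}XV^{-1/2})\big)$, with $\varphi(t)=t-1-\log t$, has Hessian form $\sum(v_i/v_j)U_{ij}^2$ at $X=V=\operatorname{diag}(v_i)$. This violates (i).

Neither candidate belongs to a compatible pair, whatever $H$ and $\mu,\nu>0$ are.

## 4 Full convergence on arbitrary convex sets

Let $N_{\overline C}$ denote the normal cone. A maximal monotone operator $M$ is *metrically subregular* at a zero $\bar w$ if $\operatorname{dist}(w,M^{-1}(0))\le\ell\,\operatorname{dist}(0,M(w))$ for some $\ell$ and all $w$ near $\bar w$.

**Theorem 4** *Let $C$ and $d$ be as in Theorem 1, with $\nu>(2\vartheta-1)\mu$. Let $\lambda>0$ and $x^0\in C$.*

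*(i) Suppose that $\operatorname{dom}f\cap C\neq\emptyset$, and that $f(x)+g(z)+\langle y,Ax+Bz-b\rangle$ has a saddle point with $x$ restricted to $\overline C$. Then (1)–(3) is well defined, $x^k\in C$, and $(x^k,z^k,y^k)$ converges to a saddle point. The convergence is R-linear if*
$$M(x,z,y)=\big(\partial f(x)+N_{\overline C}(x)+A^*y,\ \partial g(z)+B^*y,\ b-Ax-Bz\big)$$
*is metrically subregular at the limit.*

*(ii) Let $T$ be maximal monotone with $\operatorname{dom}T\cap C\ne\emptyset$, and suppose that $M=T+N_{\overline C}$ has a zero. Then*
$$0\in\lambda T(x^{k+1})+\nabla_1d(x^{k+1},x^k)\tag{17}$$
*defines a sequence in $C$ that converges to a zero of $M$. The convergence is R-linear if $M$ is metrically subregular at the limit.*

Once (13) is available, both methods fit the hybrid proximal extragradient framework of Solodov and Svaiter (1999); see also Burachik and Svaiter (2001). We include the short argument.

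**Lemma 5** *Let $M$ be maximal monotone with $Z=M^{-1}(0)\neq\emptyset$, and let $G$ be symmetric positive definite. Put $\rho_k=\|w^k-\tilde w^k\|_G$. Suppose that, for some $\varepsilon_k\ge0$ and a fixed $\eta\in(0,1)$,*

$$\langle G(w^k-w^{k+1})-m,\tilde w^k-w\rangle\ge-\varepsilon_k\quad\text{whenever }m\in M(w),\tag{18}$$
$$\|w^{k+1}-\tilde w^k\|_G^2+2\varepsilon_k\le(1-\eta)\rho_k^2.\tag{19}$$

*Then $w^k$ converges to a point of $Z$. The convergence is R-linear if $M$ is metrically subregular at that point.*

*Proof* Take $w=w^*\in Z$ and $m=0$ in (18). Expanding the inner product and using (19),

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\eta\rho_k^2.\tag{20}$$

So $(w^k)$ is bounded and $\rho_k\to0$.

By Minty's theorem there is $\hat m^k\in M(\hat w^k)$ with $\hat w^k+\hat m^k=\tilde w^k+G(w^k-w^{k+1})$. Inserting this pair into (18) gives $\|\hat w^k-\tilde w^k\|^2\le\varepsilon_k$. By (19), it follows that

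$$\|\hat w^k-w^k\|+\|\hat m^k\|=O(\rho_k).$$

The graph of $M$ is closed, so every cluster point of $(w^k)$ lies in $Z$. By (20), the sequence converges to some $w^\infty\in Z$.

Under subregularity, the last estimate gives $\operatorname{dist}_G(w^k,Z)=O(\rho_k)$. Then (20) shows that $\operatorname{dist}_G(w^k,Z)$ eventually contracts by a fixed factor. Finally, (20) implies $\|w^k-w^\infty\|_G\le2\operatorname{dist}_G(w^k,Z)$. □

*Proof of Theorem 4* Put $\gamma=\nu+\mu$, so that $\gamma>2\mu\vartheta$. Write $\Delta x=x^{k+1}-x^k$, and similarly $\Delta z$ and $\Delta y$.

(i) The subproblems are proper, closed and strongly convex, and $d(\cdot,x^k)$ has domain $C$. So the iterates are well defined and $x^k\in C$. Since $\operatorname{dom}f$ meets $C$, the operator $M$ is maximal monotone and its zeros are the saddle points.

Following He and Yuan (2012), put $\tilde y=y^k+\lambda(Ax^{k+1}+Bz^k-b)$, so that $y^{k+1}=\tilde y+\lambda B\Delta z$. By (14) and (13), the optimality condition for (1) gives a vector $n$ with

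$$-\tfrac\gamma{2\lambda}\Delta x\in\partial f(x^{k+1})+A^*\tilde y+\tfrac\mu{2\lambda}n,\qquad\sup_{c\in\overline C}\langle c-x^{k+1},n\rangle\le\vartheta\|\Delta x\|^2.\tag{21}$$

Steps (2) and (3) give

$$-(\lambda B^*B+\tfrac1\lambda I)\Delta z\in\partial g(z^{k+1})+B^*\tilde y,\qquad-\tfrac1\lambda\Delta y=b-Ax^{k+1}-Bz^{k+1}.$$

Set $w^k=(x^k,z^k,y^k)$, $\tilde w^k=(x^{k+1},z^{k+1},\tilde y)$, and

$$G=\operatorname{diag}\big(\tfrac\gamma{2\lambda}I,\ \lambda B^*B+\tfrac1\lambda I,\ \tfrac1\lambda I\big),\qquad\varepsilon_k=\tfrac{\mu\vartheta}{2\lambda}\|\Delta x\|^2.$$

Then (18) follows from the monotonicity of $\partial f$ and $\partial g$, the definition of $N_{\overline C}$, and (21). The skew linear part of $M$ contributes nothing. Furthermore,

$$\rho_k^2-\|w^{k+1}-\tilde w^k\|_G^2-2\varepsilon_k=\frac{\gamma-2\mu\vartheta}{2\lambda}\|\Delta x\|^2+\frac1\lambda\|\Delta z\|^2+\frac1\lambda\|\tilde y-y^k\|^2.$$

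The right side is a positive definite quadratic form in $\tilde w^k-w^k$. So (19) holds, and Lemma 5 applies.

(ii) By Rockafellar's (1970) sum theorem, $M$ and $\lambda T+\partial_1d(\cdot,x^k)$ are maximal monotone. The second operator is strongly monotone with domain in $C$, so (17) has a unique solution. Apply Lemma 5 with $w^k=x^k$, $\tilde w^k=x^{k+1}$, $G=\frac\gamma\lambda I$ and $\varepsilon_k=\frac{\mu\vartheta}\lambda\|\Delta x\|^2$. □

*Remark 2* A multiple of the squared Euclidean distance satisfies Assumption B of Alvarez, López and Ruiz. Their convergence theorem for the inexact RIPADM, with its summable error criteria, therefore also becomes available on every convex set.

### 4.1 An explicit step for semidefinite constraints

When $x$ is a slack variable on the orthant, step (1) is solved by the quadratic formula. For matrices, the minimizer in (1) generally has to be computed iteratively. However, the proof of Theorem 4 uses only (21), and the quadratic formula still provides (21). It becomes a weighted form of the matrix smoothing functions used in complementarity (see Chen and Tseng 2003).

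**Proposition 1** *Let $C=\mathbb S^r_{++}$, $f=0$, $A=I$ and $\nu>\mu$. Put $a=\lambda+\frac\nu{2\lambda}$ and $W=y^k+\lambda(Bz^k-b)+\frac{\mu-\nu}{2\lambda}x^k$. Theorem 4(i) remains true if (1) is replaced by*

$$x^{k+1}=\frac1{2a}\Big(-W+\big(W^2+\tfrac{2a\mu}\lambda(x^k)^2\big)^{1/2}\Big).$$

*Proof* Write $X=x^{k+1}$ and $V=x^k$. For small $\epsilon>0$, operator monotonicity of the square root gives $2aX+W\succeq(W^2+\epsilon I)^{1/2}\succ W$. Hence $X\succ0$.

Put $Y=\frac{2\lambda}\mu(aX+W)$. Squaring $2aX+W$ shows that $XY+YX=2V^2$. So $S=Y-2V+X$ satisfies

$$XS+SX=2(X-V)^2.$$

Therefore $S=2\int_0^\infty e^{-tX}(X-V)^2e^{-tX}dt\succeq0$, and taking traces gives $\langle X,S\rangle=\|X-V\|^2$. Finally,

$$\tilde y+\tfrac{\nu+\mu}{2\lambda}(X-V)-\tfrac\mu{2\lambda}S=aX+W-\tfrac\mu{2\lambda}Y=0.$$

Thus (21) holds with $n=-S$ and $\vartheta=1$. □

### 4.2 Comparison with Bregman distances

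Inequality (5) improves the speed of convergence as well as its guarantee. Consider

$$\min\{X_{22}\mid\operatorname{tr}X=1,\ X\in\mathbb S^2_+\},$$

whose unique solution is $X^*=\operatorname{diag}(1,0)$. Let $T$ be the subdifferential of $X_{22}$ plus the indicator of $\{\operatorname{tr}X=1\}$.

**Proposition 2** *Let $X^0\succ0$ be nondiagonal and let $\lambda>0$ be fixed.*

*(i) For $\nu>\mu$, method (17) with the distance (7)–(8) converges R-linearly.*

*(ii) Let $\varphi$ be any strictly convex, differentiable, orthogonally invariant function on $\mathbb S^2_{++}$. Every sequence in $\mathbb S^2_{++}$ satisfying $0\in\lambda T(X^{k+1})+\nabla\varphi(X^{k+1})-\nabla\varphi(X^k)$ has $\liminf_k k\|X^k-X^*\|>0$.*

*Proof* (i) A feasible $X$ satisfies $X_{12}^2\le X_{22}(1-X_{22})$, so $\|X-X^*\|^2\le2X_{22}$. If $m\in(T+N_{\overline C})(X)$, then $X_{22}\le\|m\|\,\|X-X^*\|$ by convexity. Hence $\|X-X^*\|\le2\|m\|$, and Theorem 4(ii) applies.

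(ii) By invariance, $\nabla\varphi(X)$ commutes with $X$. Put $Y=\nabla\varphi(X^0)$. If $Y$ were diagonal, commuting with the nondiagonal $X^0$ would make it a multiple of $I$. All orthogonal conjugates of $X^0$ would then have the same gradient, contradicting strict convexity. So $Y_{12}\ne0$.

Summing the iteration shows that $\nabla\varphi(X^k)$ differs from $Y-k\lambda\operatorname{diag}(0,1)$ by a multiple of $I$. The commutation relation then reads

$$X^k_{12}\,(k\lambda+Y_{11}-Y_{22})=Y_{12}\,(X^k_{11}-X^k_{22}).$$

Whenever $\|X^k-X^*\|\le\frac14$, the right side has absolute value at least $|Y_{12}|/2$. The claim follows. □

Part (ii) covers the matrix entropy and the log-determinant kernel. Part (i) extends to every strictly feasible linear semidefinite program with a strictly complementary solution. The required subregularity is then the known quadratic growth property of such programs (Sturm 2000; Cui, Sun and Toh 2019).

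## 5 Concluding remarks

The log-quadratic distance does not depend on having finitely many linear constraints. Formula (6) defines it on every open convex set. On pointed hyperbolicity cones it keeps the analyticity and the constants of the scalar case, and it remains self-concordant after scaling.

On these cones, $\nabla_1d(\cdot,v)$ is an analytic diffeomorphism onto $E$. The conjugate of $d(\cdot,v)$ is therefore real analytic everywhere and has a $1/\nu$-Lipschitz gradient. Applying (17) to a Lagrangian dual thus gives a method of multipliers with an analytic penalty for semidefinite constraints. Its multipliers converge under the hypotheses of Theorem 4(ii).

For a general convex set, we have shown only that the distance is $C^1$ in its first argument, and its evaluation uses projections onto $\overline C$. We do not know whether the ratio $\nu>3\mu$ is needed there for convergence. We also have not tested the methods numerically.

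## References

Alvarez, F., J. López, N. Ruiz, Regularized interior proximal alternating direction method for separable convex optimization problems, manuscript.

Auslender, A., M. Teboulle, Entropic proximal decomposition methods for convex programs and variational inequalities, *Math. Program.*, **91**, 33–47 (2001).

Auslender, A., M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.*, **16**, 697–725 (2006).

Auslender, A., M. Teboulle, S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.*, **12**, 31–40 (1999a).

Auslender, A., M. Teboulle, S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels, *Math. Oper. Res.*, **24**, 645–668 (1999b).

Bhatia, R., *Matrix Analysis*, Springer, New York (1997).

Burachik, R., B. Svaiter, A relative error tolerance for a family of generalized proximal point methods, *Math. Oper. Res.*, **26**, 816–831 (2001).

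Chen, X., P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, *Math. Program.*, **95**, 431–474 (2003).

Cui, Y., D. Sun, K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, *Math. Program.*, **178**, 381–415 (2019).

Deng, Q., et al., An enhanced ADMM-based interior point method for linear and conic optimization, arXiv:2209.01793 (2022).

Ding, L., J. Yang, A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence, arXiv:2611.03638 (2026).

Doljansky, M., M. Teboulle, An interior proximal algorithm and the exponential multiplier method for semidefinite programming, *SIAM J. Optim.*, **9**, 1–13 (1998).

Frenkel, P., Integral formula for quantum relative entropy implies data processing inequality, *Quantum*, **7**, 1102 (2023).

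Gårding, L., An inequality for hyperbolic polynomials, *J. Math. Mech.*, **8**, 957–965 (1959).

Güler, O., Hyperbolic polynomials and interior point methods for convex programming, *Math. Oper. Res.*, **22**, 350–377 (1997).

He, B., X. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.*, **50**, 700–709 (2012).

Helton, J.W., V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.*, **60**, 654–674 (2007).

Hirche, C., M. Tomamichel, Quantum Rényi and $f$-divergences from integral representations, *Commun. Math. Phys.*, **405**, 208 (2024).

Lewis, A., P. Parrilo, M. Ramana, The Lax conjecture is true, *Proc. Amer. Math. Soc.*, **133**, 2495–2499 (2005).

Lin, T., S. Ma, Y. Ye, S. Zhang, An ADMM-based interior-point method for large-scale linear programming, *Optim. Methods Softw.*, **36**, 389–424 (2021).

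López, J., E.A. Papa Quiroz, Construction of proximal distances over symmetric cones, *Optimization*, **66**, 1301–1321 (2017).

Pauwels, E., On the nature of Bregman functions, arXiv:2302.02689 (2023).

Rockafellar, R.T., On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, **149**, 75–88 (1970).

Silva, P., J. Eckstein, Double-regularization proximal methods, with complementarity applications, *Comput. Optim. Appl.*, **33**, 115–156 (2006).

Solodov, M., B. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7**, 323–345 (1999).

Sturm, J., Error bounds for linear matrix inequalities, *SIAM J. Optim.*, **10**, 1228–1248 (2000).

Valkonen, T., Interior-proximal primal-dual methods, arXiv:1706.07067 (2017).

Yuan, X., M. Li, An LQP-based decomposition method for solving a class of variational inequalities, *SIAM J. Optim.*, **21**, 1309–1318 (2011).
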